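# On the Price of Temporal Realism in Sequential Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits a low-latency video code needs if its output frames must have the joint distribution of the source. We prove that, for every source, such a code also conveys the source's forecasts of its own future. Consequently, every source driven by Brownian noise needs, at high frame rates, a total rate of order at least $1/(\sqrt D+P+\lambda)$, however smooth it is. Here $D$ is the mean squared error, $P$ is the total-variation perception loss and $\lambda$ is the latency as a fraction of the clip. For a class of smooth nonlinear sources, we show that all three terms have the correct exponent. We also find the exact information rate when the error is small compared with the change between frames: with $k$ noise sources and $L$ frames of latency, it is $\frac k2\log(1+1/L)$ bits per frame, whatever the dynamics. The self-adaptive perception loss avoids this price. There are sources for which it needs $O(\log^3(1/D))$ bits, while joint realism needs $\Theta(D^{-1/2})$.

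## 1. Introduction

Perceptual compression asks that reconstructions be distributed like the source (Blau & Michaeli, 2019). For a single image this requirement is cheap, since posterior sampling meets it at twice the minimum mean squared error (MSE) (Blau & Michaeli, 2018). Real-time video is different. The decoder must display each frame before seeing the rest, and the frames already displayed restrict what it can plausibly display next.

Three perception loss functions (PLFs) have been studied in this setting; see Chen & Khisti (2026) for a survey. PLF-FMD compares framewise marginal distributions, and PLF-JD compares joint distributions. Salehkalaibar et al. (2023) showed that the factor of two survives for PLF-FMD. They also showed that PLF-JD suffers from *error permanence* when the first frame receives few bits. Salehkalaibar et al. (2025) responded with a self-adaptive loss, PLF-SA, and Stavrou & He (2026) solved a conditional version of it for scalar Gauss–Markov sources. Zhang et al. (2026) studied sum rates under a sequence-level divergence. For filtering, Freirich et al. (2023) asked what temporal consistency costs and derived optimal linear filters for Gaussian state-space models. Without a perception constraint, the benefit of latency was studied by Ma & Ishwar (2011) and Cai et al. (2026).

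These works leave open whether error permanence is a start-up effect that better rate allocation, a little latency or a little perception loss would remove. In this work we show that it is not, and we determine its cost.

- *Error permanence for every source.* A code with small distortion and small PLF-JD reproduces the forecasts of every bounded Lipschitz statistic of the clip (Theorem 3.2). No assumption on the source is needed.
- *A universal lower bound.* Forecasts are martingales, so they are rough even when the frames are smooth. This gives a bound linking rate, distortion, perception and latency (Theorem 3.3). It applies to every continuous source whose past reveals a Brownian motion (Corollary 3.4).
- *Sharpness.* For smooth nonlinear sources, the bound has the exact constant at fixed latency (Theorem 4.1). It also has the correct exponent in each of its three terms (Theorem 4.2).
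- *Separation from PLF-SA.* PLF-SA costs at most a factor of two in distortion for every source, and it can be superpolynomially cheaper than PLF-JD (Theorem 4.3).

Theorem 3.2 has a qualitative ancestor in Backhoff-Veraguas et al. (2020), who showed that causal transport and prediction processes define the same topology. The last step of Theorem 3.3 is the classical sequential bound for autoregressive sources (Gorbunov & Pinsker, 1974), in its entropy-power form (Khina et al., 2019). The backlog variable in our codes is related to the "unutilized information" of Freirich et al. (2023), and Appendix C borrows the idea of noise shaping from delta-sigma quantization.

## 2. System Model

A clip $X=X^T=(X_1,\dots,X_T)$ has frames in $\mathbb R^d$, and $\|x\|^2=T^{-1}\sum_j|x_j|^2$. Logarithms are to base two, and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$.

The terminals share a random variable $K$ that is independent of $X$. The message $M_j$ is a function of $(X^j,K)$ and belongs to a prefix-free code that may depend on $(M^{j-1},K)$. A decoder with *latency* $L$ computes $\hat X_j$ from $(M^{j+L},K)$, where indices above $T$ are read as $T$. The *rate* is the total expected length of the messages. Every such code satisfies the Markov chains
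$$\hat X^j\to X^{j+L}\to X^T,\qquad j=1,\dots,T. \tag{1}$$
The distortion and PLF-JD constraints are
$$\mathbb E\|X-\hat X\|^2\le D,\qquad d_{\rm TV}(P_X,P_{\hat X})\le P. \tag{2}$$
Thus $P$ bounds the advantage of any discriminator that watches the clip.

**Definition 2.1 (RDP functions).** The operational rate-distortion-perception (RDP) function $R^o(D,P,L)$ is the infimal rate of a code with latency $L$ that satisfies (2). The information RDP function $R(D,P,L)$ is the infimum of $I(X;\hat X)$ subject to (1) and (2).

A code has *zero PLF-SA* if $P_{\hat X^{j-1}X_j}=P_{\hat X^{j-1}\hat X_j}$ for all $j$. This implies zero PLF-FMD. We write $R^o_{\rm SA}(D)$ for the infimal rate of such a code with latency zero and distortion at most $D$.

A *$\Lambda$-statistic* is a vector-valued, $\Lambda$-Lipschitz function $\xi$ of the clip with $|\xi|\le\Lambda$.

**Definition 2.2 (Visible innovations).** *Innovations* are i.i.d. vectors $W_j\in\mathbb R^k$ such that $W_j$ is a function of $X^j$ and is independent of $X^{j-1}$. They have mean zero, identity covariance and entropy power $\nu=2^{2h(W_j)/k}/(2\pi e)>0$. They are *$(\eta,\Lambda)$-visible* if some $\Lambda$-statistic satisfies
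$$\mathbb E\Big|\xi(X)-T^{-1/2}\sum\nolimits_jW_j\Big|^2\le k\eta^2 .$$

Our codes are constructed for the following model, in which $T$ is the number of frames in a clip of unit duration.

**Definition 2.3 (Smooth sources).** Let $f$ vanish on $(-\infty,0]$, be positive on $(0,\infty)$ and be $C^2$ on $[0,\infty)$. With $W_j$ i.i.d. $\mathcal N(0,I_k)$, put
$$Y_j=\frac1{\sqrt T}\sum_{i\le j}f\Big(\frac{j-i+1}T\Big)W_i,\qquad X=\Psi(Y).$$
The map $\Psi$ may depend on $T$. It is bi-Lipschitz with a constant $\kappa$ independent of $T$, and for $x=\Psi(y)$ the prefixes $x^j$ and $y^j$ determine each other.

For example, $\Psi$ may solve the nonlinear dynamics $x_j=y_j+T^{-1}\sum_{i<j}b(x_i)$ with $b$ Lipschitz, and then render each state by a bi-Lipschitz map into $\mathbb R^d$. Such sources are in general neither Gaussian nor Markov.

## 3. RDP Functions and Lower Bounds

We first record the usual relation between the two RDP functions.

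**Proposition 3.1.** *With $R=R(D,P,L)$,*
$$R\le R^o(D,P,L)\le R+T\log(1+R/T)+5T.$$

*Proof.* See Appendix A. ∎

Fix a $\Lambda$-statistic $\xi$. Let $F_i(x^i)=\mathbb E[\xi(X)\mid X^i=x^i]$, using a version bounded by $\Lambda$, and let $F_0=\mathbb E\xi(X)$. The *forecast* at time $j$ is $\xi_j=F_j(X^j)$. The decoder can apply the same rule to the frames it has displayed:
$$\hat\xi_j=F_i(\hat X^i),\qquad i=(j-L)_+ .$$

**Theorem 3.2 (Realism forces forecasting).** *For every source, every reconstruction satisfying (1) and (2), and every $j$,*
$$\mathbb E|\xi_j-\hat\xi_j|^2\le \mathbb E|\xi_j-\xi_{(j-L)_+}|^2+\Lambda^2(2\sqrt D+4P). \tag{3}$$
*Consequently,*
$$\sum_{j=1}^T\mathbb E|\xi_j-\hat\xi_j|^2\le L\,\mathbb E|\xi(X)-\mathbb E\xi(X)|^2+T\Lambda^2(2\sqrt D+4P). \tag{4}$$

*Proof.* The claim is immediate for $j\le L$. Otherwise let $i=j-L$ and
$$g(x)=|F_i(x^i)|^2-2\langle\xi(x),F_i(x^i)\rangle .$$
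By (1), $\mathbb E\langle\xi_j,\hat\xi_j\rangle=\mathbb E\langle\xi(X),\hat\xi_j\rangle$. Hence
$$\mathbb E|\xi_j-\hat\xi_j|^2=\mathbb E|\xi_j|^2+\mathbb Eg(\hat X)+2\,\mathbb E\langle\xi(\hat X)-\xi(X),\hat\xi_j\rangle .$$
The last term is at most $2\Lambda^2\sqrt D$. Since $g$ takes values in $[-\Lambda^2,3\Lambda^2]$,
$$\mathbb Eg(\hat X)\le\mathbb Eg(X)+4\Lambda^2P=-\mathbb E|\xi_i|^2+4\Lambda^2P.$$
The increments of the martingale $(\xi_j)$ are orthogonal, so $\mathbb E|\xi_j|^2-\mathbb E|\xi_i|^2=\mathbb E|\xi_j-\xi_i|^2$. This proves (3). When (3) is summed over $j$, each increment appears at most $L$ times, which gives (4). ∎

Theorem 3.2 is a general form of error permanence. Take $L=P=0$ and $\Lambda=1$. If at a single time $j$ the decoder cannot estimate $\xi_j$ with MSE below $m$, then the distortion of the whole clip is at least $m^2/4$, whatever is sent later.

The requirement is mild for a first-order Gauss–Markov source, whose forecasts of future frames are multiples of the current frame. For a smooth source, forecasts are much harder to track than frames. The next theorem quantifies this.

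**Theorem 3.3 (Universal lower bound).** *Suppose that the source has $(\eta,\Lambda)$-visible innovations with $0<\eta\le0.01$ and $2\eta<\nu$. Put $\tau=L+T\Lambda^2(2\sqrt D+4P)$. If $\tau+1\le\eta^3T$, then*
$$R(D,P,L)\ge\frac{kT}2\log\left(1+\frac{\nu-2\eta}{\tau+5\sqrt\eta\,(\tau+1)}\right). \tag{5}$$
*In particular, there is $c=c(\eta,\Lambda,\nu)>0$ such that, for all $D$, $P$ and $L$,*
$$\big(R(D,P,L)+1\big)\Big(\sqrt D+P+\frac{L+1}T\Big)\ge c. \tag{6}$$

*Proof.* See Appendix B.1. ∎

For sources sampled from continuous time, no visibility hypothesis is needed.

**Corollary 3.4.** *Let $(X(t))_{0\le t\le1}$ have continuous paths in $\mathbb R^d$, and put $X_j=X(j/T)$. Suppose that there is a $k$-dimensional Brownian motion with respect to the natural filtration of $X(\cdot)$. For every $\varepsilon>0$ there are $C,\delta_0>0$ such that, whenever $\delta=\lambda+C(\sqrt D+P)\in(0,\delta_0]$,*
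$$\liminf_{T\to\infty}R(D,P,\lfloor\lambda T\rfloor)\ge(1-\varepsilon)\frac{k\log e}{2\delta}.$$

*Proof.* See Appendix B.2. ∎

The hypothesis holds, for instance, if $X(\cdot)$ or any of its derivatives solves a stochastic differential equation with nondegenerate noise and coefficients determined by the observed past.

## 4. Rate Analysis for Smooth Sources

We now show that these bounds are sharp. The constants $c$ and $C$ may depend on the source model and on parameters declared fixed. They do not depend on $T$, $D$ or $P$.

### 4.1 The Exact Price of Limited Latency

Consecutive frames of a smooth source differ by order $1/T$. We consider root-mean-square errors that are a small multiple $\theta$ of this scale.

**Theorem 4.1.** *For every smooth source and every fixed integer $L\ge0$,*
$$\lim_{\theta\downarrow0}\liminf_{T\to\infty}\frac{R(\theta^2/T^2,\ \theta/T,\ L)}T=\lim_{\theta\downarrow0}\limsup_{T\to\infty}\frac{R(\theta^2/T^2,\ 0,\ L)}T=\frac k2\log\Big(1+\frac1L\Big),$$
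*where the value for $L=0$ is $+\infty$.*

*Proof.* See Appendix C. ∎

The answer depends on neither $f$ nor $\Psi$. With one frame of latency, joint realism costs half a bit per frame for each noise source. By Proposition 3.1, the operational rate per frame differs from this value by $O(\log(k+1))$ bits when $L\ge1$. The formula is therefore operationally exact to first order for large $k$.

### 4.2 Tradeoff Among Distortion, Perception and Latency

The next result concerns one-shot codes directly, for any $k$.

**Theorem 4.2.** *Consider a smooth source, with $0<D\le1$ and $T\ge CD^{-1/2}$.*

*(a) With zero latency and zero perception loss,*
$$cD^{-1/2}-1\le R^o(D,0,0)\le CD^{-1/2}.$$

*(b) Suppose that $f\in C^\infty(\mathbb R)$, and fix $p,\varepsilon>0$. If $\delta=\sqrt D+P+L/T\le1$ and $D\ge\delta^p$, then*
$$c\,\delta^{-1}-1\le R^o(D,P,L)\le C\delta^{-1-\varepsilon}.$$

*Proof.* See Appendix D. ∎

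Thus the largest of $\sqrt D$, $P$ and $L/T$ determines the exponent of the rate. Extra smoothness of the source does not improve it.

### 4.3 The Self-Adaptive Loss

**Theorem 4.3.** *(a) For every source, the decoder of any zero-latency code can be replaced by one with zero PLF-SA and at most twice the MSE in every frame.*

*(b) For a smooth source with $f\in C^q(\mathbb R)$, all $T$ and $0<D\le1$,*
$$R^o_{\rm SA}(D)\le CD^{-1/(2q)}\log(2/D).$$
*If $f(t)=e^{-1/t}$ for $t>0$, then $R^o_{\rm SA}(D)\le C\log^3(2/D)$.*

*Proof.* Part (a) is the standard posterior-sampling argument. Draw $\hat X_j$ from $P_{X_j|M^jK}$ using fresh randomness. Then $X_j$ and $\hat X_j$ are conditionally i.i.d. given $(M^j,K,\hat X^{j-1})$. This gives zero PLF-SA and twice the minimum MSE. Part (b) is proved in Appendix D.1. ∎

**Table 1.** Total rate for $f(t)=e^{-1/t}$, in the regime of Theorem 4.2.

| Perception constraint | Latency | Bits |
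|---|---|---|
| zero PLF-FMD or PLF-SA | $0$ | $O(\log^3(1/D))$ |
| zero PLF-JD | unrestricted | $O(\log^3(1/D))$ |
| zero PLF-JD | $0$ | $\Theta(D^{-1/2})$ |
| PLF-JD at most $P$ | $L$ | $(\sqrt D+P+L/T)^{-1+o(1)}$ |

The first two rows show that neither causality nor joint realism is expensive by itself.

## 5. Conclusions

A low-latency code with joint realism must describe where the source is going. For Brownian-driven sources, this costs a rate inversely proportional to $\sqrt D+P+L/T$, and no allocation of bits among frames avoids it. PLF-SA does not impose this requirement, which gives a general justification for using it.

Our results have three limits. The matching upper bounds are proved only for the sources of Definition 2.3. Theorem 4.2(b) leaves a factor $\delta^{-\varepsilon}$. Finally, the results for $P>0$ concern total variation. A squared Wasserstein budget $P$ behaves differently, because any code with distortion $P$ already meets it. At zero perception loss, the choice of divergence is immaterial.

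## A. Operational RDP Function

We use the strong functional representation lemma (Li & El Gamal, 2018) in the following form. Suppose that the encoder knows $U$ and both terminals know $Q$. With fresh shared randomness, they can generate $V\sim P_{V|UQ}$ at both terminals using a prefix-free message of expected length at most
$$I+\log(I+1)+5,\qquad I=I(U;V|Q).$$
We call this *sending* $V$.

The rate of any code is at least $H(M^T|K)\ge I(X;\hat X)$. This proves the lower bound in Proposition 3.1.

Conversely, given a joint law satisfying (1), send $\hat X_j$ at frame $j+L$, with $U=X^{j+L}$ and $Q=\hat X^{j-1}$. By (1), this reproduces the joint law, and
$$\sum_jI(X^{j+L};\hat X_j|\hat X^{j-1})=I(X;\hat X).$$
Concavity of the logarithm gives the upper bound. ∎

## B. Lower Bounds

### B.1 Proof of Theorem 3.3

We filter the decoder's forecasts to obtain a causal reproduction of an autoregressive source.

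Choose $\rho\in(0,1)$ with $1-\rho^2=\eta/(\tau+1)$. Let $U_0\sim\mathcal N(0,(1-\rho^2)^{-1}I_k)$ be independent of everything else, let $\hat U_0=0$, and put
$$U_j=\rho U_{j-1}+W_j,\qquad \hat U_j=\rho\hat U_{j-1}+\sqrt T(\hat\xi_j-\hat\xi_{j-1}).$$

*Distortion.* Write $[V]^2=(kT)^{-1}\sum_{j=1}^T\mathbb E|V_j|^2$. Let
$$e_j=\xi_j-\hat\xi_j,\qquad N_j=W_j-\sqrt T(\xi_j-\xi_{j-1}).$$
Then $e_0=0$ and
$$U_j-\hat U_j=\rho^jU_0+\sum_{i\le j}\rho^{j-i}N_i+\sqrt T\sum_{i\le j}\rho^{j-i}(e_i-e_{i-1}).$$
We bound the three terms in the norm $[\cdot]$.

1. The first has squared norm at most $1/(T(1-\rho^2)^2)\le\eta(\tau+1)$, because $\tau+1\le\eta^3T$.
2. The $N_i$ are martingale differences, and visibility gives $\sum_i\mathbb E|N_i|^2\le Tk\eta^2$. So the second has squared norm at most $\eta^2/(1-\rho^2)=\eta(\tau+1)$.
3. Visibility also gives $\mathbb E|\xi(X)-\mathbb E\xi(X)|^2\le k(1+\eta)^2$. By (4), $[\sqrt Te]\le(1+\eta)\sqrt\tau$. The filter $(1-z)/(1-\rho z)$ has gain at most $2/(1+\rho)\le1+\eta$. So the third has norm at most $(1+\eta)^2\sqrt\tau$.

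Since $\eta\le0.01$, we obtain
$$[U-\hat U]^2\le\Big((1+\eta)^2\sqrt\tau+2\sqrt{\eta(\tau+1)}\Big)^2\le\tau+5\sqrt\eta\,(\tau+1)=:\Delta .$$

*Rate.* Let $V_j=\hat X^{(j-L)_+}$ and $n_j=2^{2h(U_j|V_j)/k}/(2\pi e)$. Since $\hat U_j$ is a function of $V_j$, we have $T^{-1}\sum_{j=1}^Tn_j\le\Delta$. Also $n_T\le n_0$, because every $U_j$ has the covariance of the Gaussian vector $U_0$.

By (1), $W_j$ is independent of $(U_{j-1},V_{j-1})$. The conditional entropy power inequality (El Gamal & Kim, 2011) therefore gives
$$\frac{2^{2h(U_j|V_{j-1})/k}}{2\pi e}\ge\rho^2n_{j-1}+\nu .$$
Each $U_j$ is a function of $(X,U_0)$, and $U_0$ is independent of $(X,\hat X)$. Hence
$$I(X;\hat X)\ge\sum_{j=1}^TI(U_j;V_j|V_{j-1})\ge\frac k2\sum_{j=1}^T\log\frac{\rho^2n_{j-1}+\nu}{n_j}\ge\frac k2\sum_{j=1}^T\log\Big(\rho^2+\frac\nu{n_j}\Big),$$
where the last step uses $n_T\le n_0$.

The function $x\mapsto\log(\rho^2+\nu/x)$ is convex and decreasing. So the last expression is at least $\frac{kT}2\log(\rho^2+\nu/\Delta)$. Finally, $\Delta\le2(\tau+1)$ gives $\rho^2\ge1-2\eta/\Delta$. This proves (5).

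If $\tau+1\le\eta^3T$, then (5) gives $R\ge c'T/(\tau+1)$ with $c'>0$. Otherwise $(\tau+1)/T>\eta^3$. In both cases (6) follows. ∎

### B.2 Proof of Corollary 3.4

Let $\mathcal F_t$ be the natural filtration and $B$ the Brownian motion. Regard the path as an element of $L^2[0,1]$. Bounded Lipschitz functions are dense in $L^2$ of its law. So, for any $\eta\in(0,0.01]$, there is a bounded Lipschitz $\xi$ with $\mathbb E|\xi(X(\cdot))-B(1)|^2\le k\eta^2$. Applying $\xi$ to the step function of the frames gives a $\Lambda$-statistic, with $\Lambda$ independent of $T$. It converges to $\xi(X(\cdot))$ in mean square. Let $\xi_j$ be its forecasts.

Put $m_j=\mathbb E[\xi(X(\cdot))|\mathcal F_{j/T}]$ for $j\ge1$, and $m_0=\mathbb E\xi(X(\cdot))$. By path continuity, for each $t>0$ and $V\in L^2(\mathcal F_t)$,
$$\mathbb E[V|X^{\lfloor Tt\rfloor}]\to V\quad\text{in }L^2.$$
Apply this to $V=\mathbb E[\xi(X(\cdot))|\mathcal F_t]$. Since $\sigma(X^{\lfloor Tt\rfloor})\subset\mathcal F_{\lfloor Tt\rfloor/T}\subset\mathcal F_t$, both $\xi_{\lfloor Tt\rfloor}$ and $m_{\lfloor Tt\rfloor}$ converge to $V$. Dominated convergence in $t$ gives $\sum_j\mathbb E|m_j-\xi_j|^2=o(T)$.

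Take $C=4\Lambda^2$, $\delta_0=\eta^3/2$ and $\tau=(1+\eta)\delta T$. By (4), for large $T$,
$$\sum_j\mathbb E|m_j-\hat\xi_j|^2\le k(1+\eta)^2\tau .$$
Make $\hat X$ conditionally independent of the path given the frames, which leaves the mutual information unchanged. Now repeat Appendix B.1 with $m_j$ in place of $\xi_j$, with $\hat\xi_0=m_0$, and with
$$W_j=\sqrt T\big(B(j/T)-B((j-1)/T)\big).$$
This gives (5) with $\nu=1$. Let $T\to\infty$, and choose $\eta$ small in terms of $\varepsilon$. ∎

### B.3 Visibility for Smooth Sources

**Lemma B.1.** *For a smooth source and any $\eta>0$, there is $\Lambda$ such that the $W_j$ are $(\eta,\Lambda)$-visible innovations for all large $T$.*

*Proof.* Since $f(1/T)>0$, the prefixes $W^j$, $Y^j$ and $X^j$ determine each other.

Titchmarsh's theorem (1926) states that convolution with an integrable $f$ is injective on $L^2[0,1]$ unless $f$ vanishes almost everywhere on some interval $(0,a)$. The adjoint operator therefore has dense range. Choose a continuous $w$ such that $s\mapsto\int_s^1w(t)f(t-s)\,dt$ is within $\eta/4$ of the constant $1$ in $L^2[0,1]$.

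Put $G=T^{-1}\sum_jw(j/T)Y_j$. By convergence of Riemann sums, for large $T$,
$$\Big\|G-T^{-1/2}\sum\nolimits_jW_j\Big\|_2\le\sqrt k\,\eta/2 .$$
The vector $G$ is Gaussian with bounded variance. It is also a Lipschitz function of $X$ on the range of $\Psi$, uniformly in $T$. Extend this function to a Lipschitz function on all clips, and project its values onto a sufficiently large ball. ∎

## C. Fixed-Latency Regime

We prove Theorem 4.1. For the lower bound, apply Lemma B.1 and (5) with $\nu=1$ and $\tau=L+6\Lambda^2\theta$. Let $T\to\infty$, then $\theta\to0$, then $\eta\to0$.

For the upper bound, fix $L\ge1$ and $\theta>0$. The coordinates can be treated independently, so assume $k=1$. It suffices to construct $\hat W\sim\mathcal N(0,I_T)$ with latency $L$, and then set $\hat X=\Psi(\hat Y)$, where $\hat Y$ is formed from $\hat W$ as in Definition 2.3.

*Step 1: a backlog recursion.* Append independent standard normals $W_{T+1},\dots,W_{T+L}$. Put $\sigma=\sqrt{L/(L+1)}$ and $U_0=W_1+\dots+W_L$. For a Gaussian vector $Z$ independent of $W$, define
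$$\tilde W_j=\frac{U_{j-1}+W_{j+L}}{L+1}+\sigma Z_j,\qquad U_j=U_{j-1}+W_{j+L}-\tilde W_j .$$
Suppose first that $Z\sim\mathcal N(0,I_T)$. Induction shows that $U_j\sim\mathcal N(0,L)$ is independent of $\tilde W^j$, and that $\tilde W\sim\mathcal N(0,I_T)$.

Write $\tilde W=AW+NZ$. We have just shown that $AA^\top+NN^\top=I$. The matrix $N$ is lower triangular Toeplitz with transfer function $\sigma(1-z)/(1-\sigma^2z)$. In particular, $\det N=\sigma^T$.

*Step 2: the error.* Now allow any centered $Z$ with covariance at most $I$. The partial sums
$$e_j=\sum_{i\le j}(W_i-\tilde W_i)=U_j-\sum_{m=1}^LW_{j+m}$$
satisfy $\|e_j\|_2\le C$. The recursion also gives $U_j=L\tilde W_j-\beta Z_j$, with $\beta=\sqrt{L(L+1)}$. Therefore
$$\sum_{i\le j}e_i=-\beta\sum_{i\le j}Z_i-Le_j+\sum_{m=1}^L\sum_{i\le j}(W_i-W_{i+m}).$$
The last sum telescopes, so the last two terms are bounded in $L^2$.

The second differences of the sequence $f(m/T)$, $m\le T$, have total absolute value $O(1/T)$. Let $\tilde Y$ be formed from $\tilde W$. Two summations by parts give
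$$T(Y_j-\tilde Y_j)=-\beta\langle g_j,Z\rangle+O(T^{-1/2})\quad\text{in }L^2, \tag{7}$$
uniformly in $j$, where $g_j(i)=T^{-1/2}f'((j-i)/T)\mathbf 1\{i\le j\}$ and $f'(0)$ is the right derivative.

*Step 3: shaping the noise.* Fix $\alpha\in(0,1)$. The functions $f'(t-\cdot)\mathbf 1_{[0,t]}$, $t\in[0,1]$, form a compact subset of $L^2[0,1]$. Choose a subspace of $C_c^\infty(0,1)$, of finite dimension $q$, that approximates each of them within $\alpha$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto its samples at the points $i/T$.

Give $Z$ the covariance $I-(1-\alpha^2)\Pi$. Uniformly in $j$, we have $|g_j-\Pi g_j|\le\alpha+o(1)$ and $|g_j|\le C$. So (7) yields
$$T\|Y_j-\tilde Y_j\|_2\le C\alpha+o(1),$$
with $C$ independent of $\alpha$.

The covariance of $\tilde W$ is now $I-\Gamma$, where $\Gamma=(1-\alpha^2)N\Pi N^\top\succeq0$. Thus
$$I(W;\tilde W)=h(\tilde W)-h(NZ)\le\frac T2\log\Big(1+\frac1L\Big)+q\log\frac1\alpha. \tag{8}$$

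*Step 4: restoring exact realism.* Unit vectors in the range of $\Pi$ are samples of smooth functions vanishing near zero. Their first differences have norm $O(1/T)$. Since $N$ contains the factor $1-z$,
$$\|\Gamma\|_F\le\|N\Pi\|_F^2=O(T^{-2}),$$
where $\|\cdot\|_F$ is the Frobenius norm and the constant depends on $\alpha$.

Let $I+H$ be the lower triangular Cholesky factor of $I-\Gamma$. From $H+H^\top+HH^\top=-\Gamma$ we get
$$\sqrt2\,\|H\|_F\le\|\Gamma\|_F+\|H\|_F^2 .$$
The factor varies continuously along $I-s\Gamma$, $0\le s\le1$, and $H=0$ at $s=0$. It follows that $\|H\|_F\le\|\Gamma\|_F$ once $\|\Gamma\|_F\le1/4$.

Put $\hat W=(I+H)^{-1}\tilde W$. This vector is exactly $\mathcal N(0,I_T)$. Its prefix $\hat W^j$ is a function of $W^{j+L}$ and the independent vector $Z$, so (1) holds. The bound (8) is unchanged, and $\|\hat Y_j-\tilde Y_j\|_2=O(T^{-2})$.

Choosing $\alpha$ small gives distortion at most $\theta^2/T^2$ for large $T$, with $P=0$. Dividing (8) by $T$ completes the proof. ∎

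## D. One-Shot Codes

The lower bounds in Theorem 4.2 follow from (6) and Lemma B.1. For the upper bounds, we again assume $k=1$. Since $\Psi$ is causal and Lipschitz, and cannot increase total variation, it suffices to reconstruct $Y$.

### D.1 A Block Code

**Lemma D.1.** *Let $f\in C^q(\mathbb R)$, $0<w\le1$ and $0<\alpha\le1/2$. Put $\omega=w^q\max_{[0,1]}|f^{(q)}|/q!$. There is an encoder of rate at most $C(q/w)\log(1/\alpha)$ with two decoders, each of distortion at most $C(\alpha+\omega)^2$. The first has latency at most $wT$ and $P=0$. The second has latency zero. The constant $C$ is independent of $q$, $w$ and $\alpha$.*

*Proof.* Divide the frames into at most $3/w$ blocks of length $\max(1,\lfloor wT\rfloor)$, the last possibly shorter. Let $\mathcal V\subset\mathbb R^T$ consist of the sequences that are polynomials of degree less than $q$ on each block. Choose an orthonormal basis of $\mathcal V$ whose vectors are each supported in one block.

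At the end of a block, send
$$c_\varphi=\sqrt{1-\alpha^2}\,\langle\varphi,W\rangle+\alpha Z_\varphi$$
for each of its basis vectors $\varphi$, where the $Z_\varphi$ are independent standard normals. Each such channel has mutual information $\log(1/\alpha)$, so Appendix A gives the rate bound.

Write $Y_j=\langle g_j,W\rangle$. Then $|g_j|\le C$, and Taylor's theorem gives $\operatorname{dist}(g_j,\mathcal V)\le\omega$.

The first decoder forms $\hat W$ by adding an independent standard Gaussian vector in $\mathcal V^\perp$ to $\sum_\varphi c_\varphi\varphi$. Then $\hat W\sim\mathcal N(0,I_T)$, and
$$\mathbb E\langle g_j,W-\hat W\rangle^2\le2\alpha^2|g_j|^2+2\omega^2 .$$

The second decoder estimates $Y_j$ by $\sum_\varphi\langle g_j,\varphi\rangle c_\varphi$, summed over completed blocks. The derivatives of $f$ up to order $q$ vanish at zero. Hence the part of $g_j$ in the unfinished block has norm at most $\omega$. ∎

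*Proof of Theorem 4.3(b).* Use the second decoder with $w=cD^{1/(2q)}$ and $\alpha=c\sqrt D$, and apply part (a).

For $f(t)=e^{-1/t}$, Cauchy's estimate on the disc $|z-t|\le t/2$ gives
$$\frac{|f^{(q)}(t)|}{q!}\le(2/t)^qe^{-2/(3t)}\le(3q/e)^q .$$
Take $w=1/(4q)$ and $\alpha=2^{-q}$, so that $\omega\le2^{-q}$. The rate is $O(q^3)$, and $q=O(\log(2/D))$ suffices. The first decoder gives the second row of Table 1. ∎

### D.2 Zero Latency and Zero Perception Loss

*Embedding in continuous time.* Using independent Brownian bridges, the encoder extends the partial sums $T^{-1/2}\sum_{i\le j}W_i$ to a Brownian motion $B$ on $[0,1]$. It knows $B$ on $[0,j/T]$ at frame $j$. A message sent at time $t$ is attached to frame $\lceil Tt\rceil$.

Put $y(t)=\int_0^tf(t-s)\,dB(s)$. Since $f$ is Lipschitz on $[0,1]$,
$$\|Y_j-y(j/T)\|_2\le C/T. \tag{9}$$
The decoder will construct a Brownian motion $\tilde B$ and use its increments over frames, multiplied by $\sqrt T$, as $\hat W$. The bound (9) also holds for $\tilde B$ and the corresponding process $\tilde y$.

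**Lemma D.2.** *For every integer $n\ge1$, there is a zero-latency code of rate at most $Cn$ that produces a Brownian motion $\tilde B$, jointly Gaussian with $B$, such that*
$$J(t)=\int_0^t\big(B(s)-\tilde B(s)\big)\,ds$$
*satisfies $\|J(t)\|_2\le C/n$ for all $t\in[0,1]$.*

*Proof.* Put $t_j=(j/n)^3$ and $\Delta_j=t_j-t_{j-1}$. Let $V_0=0$ and $V_j=V_{j-1}/2+\Delta_j$. Draw a standard normal $\zeta_0$ from the shared randomness, and put $U_0=0$. At time $t_j$, for $1\le j<n$, the encoder computes $U_j$ and sends $\zeta_j$, where
$$U_j=B(t_j)-\sum_{i<j}\sqrt{V_i/2}\,\zeta_i,\qquad \zeta_j=\frac{U_j/\sqrt{V_j}+Z_j}{\sqrt2}.$$
Here the $Z_j$ are independent standard normals. For $j\ge1$,
$$U_{j+1}=\tfrac12\big(U_j-\sqrt{V_j}Z_j\big)+B(t_{j+1})-B(t_j). \tag{10}$$
By induction, $U_j\sim\mathcal N(0,V_j)$ is independent of $\zeta_0,\dots,\zeta_{j-1}$. So the $\zeta_j$ are i.i.d. standard normal. Each channel has mutual information $1/2$, which gives rate $O(n)$.

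On $[t_j,t_{j+1}]$, the decoder gives $\tilde B$ the increment $\sqrt{\Delta_{j+1}}\,\zeta_j$. It fills in the interval with an independent Brownian bridge drawn from the shared randomness. Thus $\tilde B$ is a Brownian motion. On this interval, $B(t)-\tilde B(t)=v(t)-S_j$, where
$$v(t)=U_j+\big(B(t)-B(t_j)\big)-\big(\tilde B(t)-\tilde B(t_j)\big),\qquad S_j=\sum_{i<j}\Big(\sqrt{\Delta_{i+1}}-\sqrt{V_i/2}\Big)\zeta_i .$$

*The term $S_j$.* Let $d_i=\Delta_{i+1}-V_i/2$. Then $d_0=n^{-3}$ and $d_i=d_{i-1}/2+6i/n^3$. Hence $0\le d_i\le12(i+1)/n^3$. Since $\Delta_{i+1}\ge(i+1)^2/n^3$,
$$\mathbb ES_j^2\le\sum_{i<j}\frac{d_i^2}{\Delta_{i+1}}\le\frac{144}{n^2}.$$

*The term $v$.* We have $\Delta_j\le3/n$ and $V_j\le6/n$, so $\|v(t)\|_2\le C/\sqrt n$.

Let $\mathcal G_j$ be generated by $B$ on $[0,t_j]$, by $\zeta_0$, by $Z_1,\dots,Z_{j-1}$, and by the decoder's bridges before $t_j$. For $t'\in[t_m,t_{m+1}]$ with $m\ge1$, the variable $\mathbb E[v(t')|\mathcal G_m]$ is a bounded deterministic multiple of $U_m$, because $\Delta_{m+1}\le7\Delta_m\le7V_m$. By (10), for $m>j$,
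$$\mathbb E[U_m|\mathcal G_{j+1}]=2^{-(m-j-1)}U_{j+1}.$$
For $t\in[t_j,t_{j+1}]$, the variable $v(t)$ is $\mathcal G_{j+1}$-measurable. Therefore
$$|\mathbb E\,v(t)v(t')|\le C\,2^{-|m-j|}/n .$$
Integrating over pairs of intervals, each of length at most $3/n$, gives $\mathbb E\big(\int_0^tv\big)^2\le C/n^2$. ∎

*Proof of Theorem 4.2(a).* Two integrations by parts give
$$y(t)-\tilde y(t)=f'(0)J(t)+\int_0^tf''(t-s)J(s)\,ds. \tag{11}$$
By Lemma D.2 and (9), the distortion is at most $C(1/n+1/T)^2$. Take $n=\lceil C'D^{-1/2}\rceil$ with $C'$ large. ∎

### D.3 Spending Perception Loss

**Lemma D.3.** *Let $f\in C^\infty(\mathbb R)$ and fix $q\ge1$. For integers $m\ge1$ and $n\ge Cm^2$, there is a zero-latency code with rate at most $Cn$, distortion at most $C(m^{-q}+1/T)^2$, and perception loss at most $Cm^2/n$.*

*Proof.* We run the code of Lemma D.2 and add a small correction to its output.

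Choose $\chi_0,\dots,\chi_{q-1}\in C_c^\infty(1,2)$ such that $\int x^a\chi_b(x)\,dx=\mathbf 1\{a=b\}$ for $0\le a,b<q$. At time $(i+1)/m$, for $0\le i<m$ and $0\le a<q$, send
$$\mu_{i,a}=\int_0^1x^aJ\Big(\frac{i+x}m\Big)dx+\frac{Z_{i,a}}{nm^q},$$
where the $Z_{i,a}$ are independent standard normals. The signal-to-noise ratio is $O(m^{2q})$. The added rate is therefore $O(m\log(2m))=O(n)$.

The decoder forms
$$u(s)=\sum_{i,a}\mu_{i,a}\chi_a(ms-i),\qquad \hat B=\tilde B+u',$$
and uses the increments of $\hat B$ to form $\hat W$. The term with index $i$ is supported after time $(i+1)/m$, so the latency is zero. Moreover, $\|u''(s)\|_2\le Cm^2/n$.

*Distortion.* Let $\hat y(t)=\int_0^tf(t-s)\,d\hat B(s)$. All derivatives of $f$ vanish at zero. By (11) and integration by parts,
$$y(t)-\hat y(t)=\sum_{i=0}^{m-1}\frac1m\left[\int_0^1\phi_i(x)J\Big(\frac{i+x}m\Big)dx-\sum_a\mu_{i,a}\int\phi_i(x)\chi_a(x)\,dx\right],$$
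where $\phi_i(x)=f''(t-(i+x)/m)$.

On $[0,2]$, each $\phi_i$ is a polynomial of degree less than $q$ with bounded coefficients, plus a remainder $O(m^{-q})$. The polynomial part cancels in the bracket, apart from the added noise. So each bracket has $L^2$ norm $O(m^{-q}/n)$. The bound (9) also holds for $\hat B$, since its drift $u''$ is bounded in $L^2$. This proves the distortion bound.

*Perception.* We have $\hat W=\tilde W+\gamma$, where $\tilde W\sim\mathcal N(0,I_T)$ comes from $\tilde B$. The vector $\gamma$ is centered and jointly Gaussian with $\tilde W$, and
$$r^2:=\mathbb E|\gamma|^2\le\mathbb E\int_0^1u''(s)^2\,ds\le Cm^4/n^2 .$$
Bessel's inequality gives $\|\mathbb E\gamma\tilde W^\top\|_F\le r$. Hence
$$\|\operatorname{Cov}(\hat W)-I\|_F\le2r+r^2 .$$
The hypothesis $n\ge Cm^2$ ensures that $r\le1/6$, so this norm is at most $3r\le1/2$.

We have $x-\ln(1+x)\le x^2$ for $|x|\le1/2$. The Kullback–Leibler divergence of $\hat W$ from $\mathcal N(0,I_T)$ is therefore at most $(3r)^2/2$ nats. Pinsker's inequality bounds the total variation by $3r/2$. ∎

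*Proof of Theorem 4.2(b).* If $\delta$ is bounded away from zero, then so is $D\ge\delta^p$, and part (a) suffices. So assume that $\delta$ is small. At least one of $\sqrt D$, $L/T$ and $P$ is at least $\delta/3$.

- If $\sqrt D\ge\delta/3$, apply part (a).
- If $L/T\ge\delta/3$, use the first decoder of Lemma D.1 with $w=\delta/3$, an integer $q\ge p/2+1$, and $\alpha=\delta^q$. The distortion is $O(\delta^{p+2})$, hence at most $D$. The rate is $O(\delta^{-1}\log(1/\delta))$.
- If $P\ge\delta/3$, use Lemma D.3 with $m=\lceil\delta^{-\varepsilon/2}\rceil$, $n=\lceil C'm^2/\delta\rceil$ and $q\varepsilon\ge p+2$. For large $C'$, the perception loss is at most $\delta/3$. The distortion is $O(\delta^{p+2}+T^{-2})$, hence at most $D$. The rate is $O(\delta^{-1-\varepsilon})$. ∎
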